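# Balanced Model Shuffling for Personalized Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model shuffling, proposed by Deng, Kamani, Mahdavinia and Mahdavi, trains $N$ personalized models by rotating them along one common permutation of $N$ clients. Any Latin square would use the same communication and local computation, and this paper determines what can be gained by choosing it.

We prove that every $N\times N$ array of vectors in the unit ball of $\mathbb R^d$ with zero row sums admits a Latin square along which all partial sums of all rows have norm $O(\sqrt d+\sqrt{\log N})$. The square can be found in polynomial time. For $\log N\le d\le N$, the bound is optimal even for a single row.

For smooth strongly convex losses with exact gradients and mixing weights of order $1/N$, this reduces every model's squared error after $R$ epochs from $\tilde O(1/(NR^2))$ to $\tilde O(d/(N^2R^2))$. Rotations cannot achieve this gain, however they are chosen. More generally, for $2N\log N\le B\le N^2$, the optimal constant-step rate of a server limited to $e^B$ schedules is $\tilde\Theta(R^{-2}\min\{1/N,\,d/B\})$.

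## 1 Introduction

When clients in federated learning hold heterogeneous data, each of them may benefit from a different mixture of the local losses. *Personalized empirical risk minimization* (PERM) [1] therefore trains one model per client, each on its own mixture. The resulting $N$ problems are solved together by *model shuffling*. In each round every client updates exactly one model, and in each epoch of $N$ rounds every model meets every client. Deng et al. arrange this by drawing a random permutation and giving each model a cyclic shift of it. Each model then runs random reshuffling, whose strongly convex rate after $R$ epochs is $\tilde\Theta(1/(NR^2))$ [2, 3, 4].

For a single model, a random order is not the best one. An order that keeps the partial sums of the normalized gradients below $h$ gives the rate $\tilde O(h^2/(N^2R^2))$ [5], and no order beats $1/(N^2R^2)$ [6]. Finding the smallest $h$ is the Steinitz problem. Banaszczyk [9] proved $h=O(\sqrt d+\sqrt{\log N})$, and a recent preprint [10] obtains $O(\sqrt d)$. Balanced orders have also been used for parallel workers [7] and for client selection [8], in both cases to train one shared model.

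These results do not supply a schedule for PERM. Each model has its own gradients and wants its own order, and these orders collide at the clients. The scheduling theorem of Leighton, Maggs and Rao [12] can remove the collisions, but it lets clients idle and lengthens each epoch by a constant factor. A schedule without idling is a Latin square. Balanced Latin squares have been studied in fair division by Adams and Segal-Halevi [11], who treat a common ranking of the items and announce a logarithmic bound. We know of no such result when every row carries its own vectors. This raises the question:

*"Can all $N$ models follow nearly optimal orders at once, with no collision and no idle round, and how many schedules must the server be able to choose from?"*

We answer both parts. One Latin square attains Banaszczyk's bound in all $N$ rows simultaneously (Theorem 1). The server can compute it from updates it already receives, which improves the rate by a factor of about $N/d$ (Theorem 2). We then determine, up to logarithms, the rate attainable with a family of schedules of a given size (Theorem 3 and Corollary 1). The gain begins when a schedule takes about $Nd$ bits to describe, and it is complete only at about $N^2$ bits.

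## 2 Model Shuffling as a Balancing Problem

Client $j\in[N]$ holds a loss $f_j:\mathbb R^d\to\mathbb R$, where $N\ge2$. Model $i$ has a probability vector $\alpha_i$ of mixing parameters, which we take as given. Writing $w_{ij}=N\alpha_i(j)$, the goal is to compute

$$v_i^*=\arg\min_{v\in\mathbb R^d}\ \frac1N\sum_{j=1}^N w_{ij}f_j(v),\qquad i=1,\dots,N.\tag{PERM}$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $c$ and $C$ denote positive absolute constants, and a tilde hides logarithmic factors.

**Definition 1 (Schedule).** A *schedule* is a map $\pi:[N]\times[N]\to[N]$ such that every $\pi(i,\cdot)$ and every $\pi(\cdot,t)$ is a bijection. A *rotation* is a schedule of the form $\pi(i,t)=\sigma((i+t)\bmod N)$ for a permutation $\sigma$.

In round $t$ of an epoch, the server sends model $i$ to client $j=\pi(i,t)$. The client returns it after $K$ steps of

$$v\leftarrow v-\frac{\eta}{K}\,w_{ij}\nabla f_j(v).\tag{UPD}$$

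With random rotations, this is the shuffling loop of [1]. We use exact gradients and no projection in order to isolate the effect of the schedule.

At $v_i^*$, the vectors $w_{ij}\nabla f_j(v_i^*)$ sum to zero over $j$. Their partial sums measure how far the model is pushed away during an epoch, which motivates the next definition.

**Definition 2 (Balancing family).** An array $(z_{ij})_{i,j\in[N]}$ of vectors in $\mathbb R^d$ is *admissible* if $\|z_{ij}\|\le1$ for all $i,j$ and $\sum_jz_{ij}=0$ for all $i$. Its partial sums along $\pi$ are

$$S_i(t)=\sum_{t'\le t}z_{i,\pi(i,t')}.$$

A family $\mathcal F$ of schedules is *$h$-balancing* if, for every admissible array, some $\pi\in\mathcal F$ has $\max_{i,t}\|S_i(t)\|\le h$.

A standard example shows that $h\ge c\sqrt d$ whenever $2\le d\le N$. Let one row consist of the vectors $\mathbf e_j-\frac1d\mathbf 1$ for $j\le d$, padded with zeros. In any order, the partial sum containing $\lfloor d/2\rfloor$ nonzero vectors has squared norm $\lfloor d/2\rfloor\lceil d/2\rceil/d$.

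## 3 Faster PERM via Balanced Latin Squares

We first record what rotations give. We then state the balancing theorem, turn it into an algorithm, and study the families in between. The remaining proofs are in the appendices.

### 3.1 Warmup: rotations

We use the following consequence of [21, Theorem 2]. If $t$ vectors are sampled without replacement from a zero-sum family in the unit ball, then with probability at least $1-p$ their sum has norm at most

$$\sqrt{8t\log(2/p)}.\tag{1}$$

Every row of a random rotation is a uniformly random order. Taking $p=1/(2N^2)$ and a union bound over $i$ and $t$ shows that rotations are $O(\sqrt{N\log N})$-balancing. Section 3.4 shows that optimizing the rotation gains at most logarithmic factors.

### 3.2 Balancing all models at once

**Theorem 1.** *Let $(z_{ij})$ be admissible, and let $A_1,\dots,A_M$ be matrices with $d$ columns and operator norm at most one. There is a schedule such that*

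$$\|A_lS_i(t)\|\le C\left(\|A_l\|_F+\sqrt{\log(2NM)}\right)\qquad\text{for all }i,t,l.$$

*It can be found in expected polynomial time in real arithmetic. In particular, the family of all schedules is $C(\sqrt d+\sqrt{\log N})$-balancing.*

For $\log N\le d\le N$, this matches the single-row lower bound of Section 2. In that range, forbidding collisions changes the worst-case partial sums by only a constant factor.

The matrices allow an effective dimension to replace $d$. Suppose that $z_{ij}=\Sigma_i^{1/2}y_{ij}$, where $0\prec\Sigma_i\preceq I$ and $\|y_{ij}\|\le1$. Applying the theorem to $(y_{ij})$ with $A_i=\Sigma_i^{1/2}$ replaces $d$ by $\operatorname{tr}\Sigma_i$.

The proof has three stages.

1. Assign the $N^2$ visits to random time windows of about $\log N$ rounds. The assignment approximately balances both the vectors and the loads, and it makes each window an expander.
2. Use a flow inside each window to make the loads exactly equal at its midpoint.
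3. Schedule the visits between consecutive midpoints by a dimension-free rounding argument.

Each repair is confined to its own window, so the repair errors do not accumulate.

### 3.3 A single loop algorithm

The gradients at the optima are unknown. Following the use of stale gradients in [5], the server estimates them from the previous epoch.

> **Algorithm 1: Balanced Model Shuffling**
>
> **Input:** models $v_i^0$, step size $\eta$, local steps $K$, epochs $R$, an $h$-balancing family $\mathcal F$ with $h\ge1$, and any $\pi_0\in\mathcal F$.
>
> **For** $r=0,\dots,R-1$:
> 1. Run one epoch of (UPD) along $\pi_r$, taking each $v_i^r$ to $v_i^{r+1}$.
> 2. For the visit of model $i$ to client $j$, record $\hat g_{ij}=(v_{\rm sent}-v_{\rm returned})/\eta$.
> 3. Set $z_{ij}=\hat g_{ij}-\frac1N\sum_{j'}\hat g_{ij'}$, and divide each nonzero row by its largest norm.
> 4. Choose $\pi_{r+1}\in\mathcal F$ whose partial sums on this array have norm at most $h$.
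>
> **Output:** $v_1^R,\dots,v_N^R$.

Steps 2–4 take place at the server and need no additional message.

**Assumption 1 (Regularity).** Each $f_j$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2 (Scale).** For all $i,j$, we have $\|\nabla f_j(v_i^*)\|\le G$, $w_{ij}\le\beta$ and $\|v_i^0-v_i^*\|\le D$.

**Theorem 2.** *Under Assumptions 1 and 2, let $R\ge256\kappa^{3/2}\log(NR)$ and $\eta=8\log(NR)/(\mu NR)$. For every $K\ge1$ and every $i$, Algorithm 1 satisfies*

$$\|v_i^R-v_i^*\|^2\le\frac{D^2}{N^2R^2}+\frac{512\,\kappa\beta^2h^2G^2\log^2(NR)}{\mu^2N^2R^2}.$$

With the schedules of Theorem 1, the second term is $\tilde O\big(\kappa\beta^2G^2d/(\mu^2N^2R^2)\big)$. Up to logarithms, all $N$ models thus obtain the dependence on $N$, $d$ and $R$ that balanced ordering gives a model trained alone.

### 3.4 Extension to restricted families of schedules

A rotation takes about $N\log N$ bits to describe, while a general schedule takes about $N^2\log N$. The following families interpolate between these sizes.

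Let $s$ divide $N$, and fix a partition of the models into groups of size $s$. A *block schedule* is specified by two things:

- an ordering of the clients, cut into consecutive groups of size $s$;
- a schedule of order $N/s$, which matches model groups to client groups.

Each meeting of two groups is carried out by rotating within them for $s$ rounds.

**Proposition 1.** *The family $\mathcal F_s$ of block schedules satisfies $\log|\mathcal F_s|\le(N+N^2/s^2)\log N$. It is $h$-balancing for $h=Cs\sqrt{\log N}\,(\sqrt d+\sqrt{\log N})$.*

No family of comparable size does much better, even if the server knows the whole instance when it selects its schedules.

**Theorem 3.** *Let $N$ exceed an absolute constant, let $2\le d\le N$, and let $\mathcal F$ be a nonempty family of schedules. Put*

$$\Gamma=\frac{1+d/\log N}{\min\{N^2,\ \log|\mathcal F|+Nd\log N\}}.$$

*For all $\mu,G>0$, there is an instance satisfying Assumptions 1 and 2 with $L=2\mu$, $\beta=3/2$ and $D=G/\mu$ that has the following property. For every $R\ge1$, every $0<\eta\le1/(2L)$ and every sequence of $R$ schedules from $\mathcal F$, model shuffling with $K=1$ gives*

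$$\frac1N\sum_{i=1}^N\|v_i^R-v_i^*\|^2\ge c\,\frac{\Gamma G^2}{\mu^2R^2}.$$

For rotations, the error is at least of order $1/(NR^2\log N)$ already when $d=2$. The same holds if the server may permute the rows, columns and symbols of any one Latin square, since this gives at most $(N!)^3$ schedules. For the family of all schedules, the theorem shows that the rate $d/(N^2R^2)$ is optimal up to logarithms.

**Corollary 1.** *Let $N$ be a large power of two, $2\le d\le N$, $2N\log N\le B\le N^2$ and $R\ge1000\log(NR)$. Consider the instance parameters and step sizes of Theorem 3, with $K=1$. The smallest worst-case value of $\max_i\|v_i^R-v_i^*\|^2$ attainable with a family of at most $e^B$ schedules is*

$$\tilde\Theta\left(\frac{G^2}{\mu^2R^2}\min\left\{\frac1N,\ \frac dB\right\}\right).$$

*Proof.* For the lower bound, Theorem 3 applies with $\Gamma\ge\min\{1/N,d/B\}/(2\log^2N)$.

For the upper bound, Theorem 2 with rotations gives the term $1/N$. To obtain $d/B$, let $s$ be the least power of two with $2(N/s)^2\log N\le B$. Then $\log|\mathcal F_s|\le B$ and $s^2\le8N^2\log N/B$. Now apply Proposition 1 and Theorem 2. ∎

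## 4 Discussion & Conclusion

The cyclic structure of model shuffling costs a factor of about $N/d$ in squared error. A balanced Latin square recovers this factor with the same messages, rounds and local steps. Between the two extremes, the best error is inversely proportional to the description length of a schedule.

The results have several limits. For $d<\log N$, we do not know whether the term $\sqrt{\log N}$ in Theorem 1 can be removed. The server stores $N^2$ vectors, and the gain requires the dimension to be smaller than $N$. The convergence results concern exact gradients and the update (UPD), so they say nothing about sampling noise or variance-reduced updates. The lower bound concerns the last iterate with a constant step size and $K=1$, and it does not settle the dependence on $\kappa$ or $\beta$. We have not evaluated the algorithm experimentally.

## A Proof of the Balancing Bounds

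We regard a visit $e=(i,j)$ as an edge of the complete bipartite graph between models and clients, and write $z_e=z_{ij}$. A schedule is then an ordered partition of the edges into perfect matchings. For an edge set $E$, let $Z_i(E)$ be the sum of $z_e$ over the edges of $E$ at model $i$.

### A.1 Technical Lemmas

A random vector $Y$ is *$\sigma$-subgaussian* if $\mathbb E\exp\langle\theta,Y\rangle\le\exp(\sigma^2\|\theta\|^2/2)$ for all $\theta$. By Hölder's inequality, these parameters add under sums, whatever the dependence between the summands. We use three known facts.

- **(F1)** For any fixed sequence of vectors of norm at most one, one can sample signs in linear time so that every signed prefix sum is $3$-subgaussian [14, Theorem 1]. Such signs, with another constant, were obtained earlier in [13].
- **(F2)** If $Y$ is $\sigma$-subgaussian and $A$ has operator norm at most one, then $\|AY\|\le\sigma(\|A\|_F+\sqrt{2x})$ with probability at least $1-\exp(-x)$ [22].
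- **(F3)** In an undirected graph with edge capacities $\rho$, vertex demands that sum to zero can be routed if every vertex set $U$ has total demand at most $\rho|\partial U|$ in absolute value [23]. Here $\partial U$ is the set of edges leaving $U$.

The first lemma adapts iterated rounding [16]. It avoids large eigenvalues as in [17] and uses an energy term as in [18], while preserving all degrees exactly.

**Lemma 1 (Rounding with exact degrees).** *Let $x^0\in[0,1]^E$ have an integer sum at every vertex. One can compute $X\in\{0,1\}^E$ with the same vertex sums such that, at every model $i$,*

$$\Big\|\sum_{e\ni i}(X_e-x_e^0)z_e\Big\|\le\sqrt{\tfrac32\deg_E(i)}+3.$$

*Proof.* Start from $x=x^0$ and define

$$\Psi_i(x)=\Big\|\sum_{e\ni i}(x_e-x^0_e)z_e\Big\|^2+6\sum_{e\ni i}x_e(1-x_e).$$

Initially $\Psi_i\le\frac32\deg_E(i)$.

Let $F$ be the set of edges with $0<x_e<1$, and suppose it is nonempty. Let $k_\omega$ be its degree at vertex $\omega$. The vertex sums are integers, so $k_\omega\ne1$. We seek a direction $u\in\mathbb R^F$ satisfying these linear conditions:

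- At each vertex with $k_\omega\ge2$, the entries of $u$ sum to zero.
- At each model with $k_i\ge4$, we have $\langle\nabla\Psi_i(x),u\rangle=0$.
- At each model with $k_i\ge4$, the restriction of $u$ to its edges is orthogonal to all eigenvectors of the Gram matrix of $(z_e)_{e\in F,\,e\ni i}$ with eigenvalue above $6$.

That Gram matrix has trace at most $k_i$. A model with $k_i\ge4$ therefore imposes at most $2+\lfloor k_i/6\rfloor\le k_i/2$ conditions. Every other vertex also imposes at most $k_\omega/2$, so there are at most $|F|$ conditions in total. They are linearly dependent, because the zero-sum conditions at the models and those at the clients add up to the same equation. Hence a solution $u\ne0$ exists.

At a model with $k_i\ge4$,

$$\Psi_i(x+\lambda u)-\Psi_i(x)=\lambda^2\Big(\Big\|\sum_{e\ni i}u_ez_e\Big\|^2-6\sum_{e\ni i}u_e^2\Big)\le0.$$

Move along $u$ until another coordinate reaches $0$ or $1$, and repeat. The process ends after at most $|E|$ moves.

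When $k_i\le3$ holds for the first time, the error at model $i$ is at most $\sqrt{\Psi_i(x^0)}$. After that, at most three of its coordinates change, each by at most one in total. ∎

Next we apply recursive halving, a classical device in edge coloring and switch scheduling (see, for example, [19]).

**Lemma 2 (Short schedules).** *A $\Delta$-regular edge set $E$ can be partitioned into an ordered sequence of perfect matchings whose partial sums satisfy $\|S_i(t)-\frac t\Delta Z_i(E)\|\le22\sqrt\Delta$ for all $i,t$.*

*Proof.* The case $\Delta=1$ is trivial. For $\Delta\ge2$, put $\Delta'=\lfloor\Delta/2\rfloor$ and apply Lemma 1 to the constant vector $\Delta'/\Delta$. This gives a $\Delta'$-regular set $E'\subset E$ with

$$\Big\|Z_i(E')-\frac{\Delta'}\Delta Z_i(E)\Big\|\le4\sqrt\Delta.$$

Schedule $E'$ and then $E\setminus E'$ by induction. Both have degree at most $2\Delta/3$. Thus $S_i$ is within $22\sqrt{2\Delta/3}$ of its piecewise linear interpolation at the times $0,\Delta',\Delta$. That interpolation is within $4\sqrt\Delta$ of $\frac t\Delta Z_i(E)$. The claim follows from $22\sqrt{2/3}+4\le22$. ∎

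The last lemma is a randomized form of the passage from signs to orders, due to Chobanyan and made algorithmic in [15]. Appending unit vectors as in [20] keeps the individual windows random enough to expand.

**Lemma 3 (Random time stamps).** *Let $(a_e)_{e\in E}$ be vectors of norm at most one, and let $Q=2^k$. One can sample a map $\tau:E\to[Q]$ with the following properties.*

*(a) For $0\le q\le Q$, the vector $Y_q=\sum_e(\mathbf 1\{\tau(e)\le q\}-q/Q)\,a_e$ is $10$-subgaussian.*

*(b) For every fixed $F\subseteq E$ and $q\in[Q]$,*

$$\Pr\Big[|F\cap\tau^{-1}(q)|\le\frac{|F|}{2Q}\Big]\le\exp\Big(-\frac{|F|}{200Q}\Big).$$

*Proof.* For $Q=1$, take $\tau\equiv1$. To pass from $Q$ to $2Q$, list the edges in nondecreasing order of $\tau$, and apply (F1) to the vectors $(a_e,\mathbf e_e)/\sqrt2$. Here $\mathbf e_e$ is a standard basis vector of $\mathbb R^E$. Conditionally on $\tau$, the sign vector $\varepsilon$ and each sum $D_q=\sum_{\tau(e)\le q}\varepsilon_ea_e$ are $5$-subgaussian. Set $\tau'(e)=\tau(e)$ if $\varepsilon_e=1$, and $\tau'(e)=\tau(e)+Q$ otherwise.

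For (a), direct substitution gives

$$Y'_q=\tfrac12(Y_q+D_q),\qquad Y'_{Q+q}=\tfrac12(Y_q+D_Q-D_q)\qquad(0\le q\le Q).$$

By induction, both have parameter at most $(10+5+5)/2=10$.

For (b), let $X=|F\cap\tau^{-1}(q)|$. Let $X'$ be the corresponding count for either of the new stamps $q$ and $Q+q$. Then $X'=\frac12\big(X\pm\sum_{e\in F\cap\tau^{-1}(q)}\varepsilon_e\big)$, so

$$\mathbb E[\exp(-\lambda X')\mid\tau]\le\exp\Big(-\frac\lambda2\Big(1-\frac{25\lambda}4\Big)X\Big).$$

Put $\lambda_0=1/50$ and $\lambda_{j+1}=\frac{\lambda_j}2(1-\frac{25}4\lambda_j)$. Then $0<\lambda_j\le2^{-j}\lambda_0$, and hence

$$2^k\lambda_k\ge\lambda_0\Big(1-\frac{25}4\sum_j\lambda_j\Big)\ge\frac34\lambda_0.$$

Iterating the conditional bound through all $k$ levels shows that the final count $X$ satisfies

$$\mathbb E\exp(-\lambda_0X)\le\exp(-\lambda_k|F|)\le\exp\Big(-\frac{3\lambda_0|F|}{4Q}\Big).$$

Markov's inequality gives (b). ∎

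### A.2 Proof of Theorem 1

Put $\Lambda=\log(2NM)\ge1$. If $N<1600\Lambda$, Lemma 2 already gives the result. Otherwise, choose $Q=2^k$ such that $W=N/Q$ lies in $[1600\Lambda,3200\Lambda)$, and put $b=70\sqrt\Lambda$.

**Stage 1: approximate windows.** Apply Lemma 3 to the vectors

$$a_{ij}=(\mathbf e_i\otimes z_{ij},\ \mathbf e_i,\ \mathbf e_j)/\sqrt3.$$

Write $E_q=\tau^{-1}(q)$ and $E_{\le q}=E_1\cup\dots\cup E_q$. We claim that, with probability at least $1/2$, the following hold for all $q$:

$$\|A_lZ_i(E_{\le q})\|\le18\|A_l\|_F+b\quad\text{for all }i,l,\tag{2}$$

$$|\deg_{E_{\le q}}(\omega)-qW|\le b-1\quad\text{for all vertices }\omega,\tag{3}$$

$$|E_q\cap\partial U|\ge W|U|/4\quad\text{for all vertex sets with }|U|\le N.\tag{4}$$

The rows of $z$ sum to zero, so $Z_i(E_{\le q})$ is a coordinate block of $\sqrt3\,Y_q$. So is $\deg_{E_{\le q}}(\omega)-qW$. Both are therefore $18$-subgaussian. By (F2) with $x=4\Lambda$, the probability that (2) or (3) fails is at most $3N^2M\exp(-4\Lambda)\le1/4$.

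For (4), suppose $U$ contains $n_1$ models and $n_2$ clients, with $n_1+n_2\le N$. In the complete bipartite graph,

$$|\partial U|=N|U|-2n_1n_2\ge N|U|/2.$$

By Lemma 3(b), inequality (4) fails for a given $q$ and $U$ with probability at most $\exp(-W|U|/400)\le(2N)^{-4|U|}$. The total failure probability is at most $N\sum_{n\ge1}(2N)^{-3n}\le1/4$. This proves the claim, and we fix such a $\tau$.

**Stage 2: exact loads at the midpoints.** For $q\in[Q]$, let $t_q=\lfloor(q-\frac12)W\rfloor$ and

$$\delta_\omega=t_q-\tfrac12\big(\deg_{E_{\le q-1}}(\omega)+\deg_{E_{\le q}}(\omega)\big).$$

By (3), $|\delta_\omega|\le b$, and all degrees in $E_q$ are at most $W+2b\le2W$.

The sum of $\delta_\omega$ over the models equals its sum over the clients. Give each model the demand $\delta_\omega$ and each client the demand $-\delta_\omega$, so that the demands sum to zero. A set $U$ then has total demand at most $b\min\{|U|,2N-|U|\}$ in absolute value. By (4) and (F3), there is a flow $y\in\mathbb R^{E_q}$ with

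$$\sum_{e\ni\omega}y_e=\delta_\omega\ \text{ for all }\omega,\qquad|y_e|\le\frac{4b}W\le\frac12.$$

Set $x_e=\frac12+y_e\in[0,1]$. The sum of $x$ at $\omega$ is the integer $t_q-\deg_{E_{\le q-1}}(\omega)$. Round $x$ to $X$ by Lemma 1, and define

$$P_q=E_{\le q-1}\cup\{e\in E_q:X_e=1\}.$$

The set $P_q$ is exactly $t_q$-regular. Moreover,

$$Z_i(P_q)=\tfrac12\big(Z_i(E_{\le q-1})+Z_i(E_{\le q})\big)+\sum_{e\in E_q,\,e\ni i}y_ez_e+\sum_{e\in E_q,\,e\ni i}(X_e-x_e)z_e.$$

The last two sums have norms at most $8b$ and $\sqrt{3W}+3$, respectively. Together with (2), this gives

$$\|A_lZ_i(P_q)\|\le18\|A_l\|_F+C\sqrt\Lambda.\tag{5}$$

**Stage 3: filling in the rounds.** Put $P_0=\emptyset$, and let $P_{Q+1}$ be the set of all edges. Both satisfy (5), since their vector sums vanish.

The sets $P_q$ are nested, because $P_q\subseteq E_{\le q}\subseteq P_{q+1}$. Each difference $P_{q+1}\setminus P_q$ is regular of degree at most $W+1$. Schedule these differences consecutively by Lemma 2. The result uses every edge once and has a perfect matching in every round, so it is a schedule.

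Each $S_i(t)$ is within $22\sqrt{W+1}$ of a convex combination of two consecutive vectors $Z_i(P_q)$ and $Z_i(P_{q+1})$. The bound now follows from (5).

The construction uses (F1), maximum flows and linear algebra. It can be restarted whenever a flow is infeasible or the final bound fails, which takes at most two attempts in expectation. ∎

### A.3 Proof of Proposition 1

Put $n=N/s$. There are at most $N!\,n^{n^2}$ block schedules, which gives the size bound. The balancing bound is trivial for $n=1$, so assume $n\ge2$.

By (1) and a union bound, some ordering of the clients satisfies

$$\Big\|\sum_{j\in J}z_{ij}\Big\|\le\sqrt{8s\log(4N^2)}$$

for every model $i$ and every client group $J$. For a model group $I$, stack these sums over $i\in I$ to obtain a vector in $\mathbb R^{sd}$. The stacked vectors form an $n\times n$ array with zero row sums and norms at most $s\sqrt{8\log(4N^2)}$.

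Normalize this array and apply Theorem 1, taking the matrices to be the $s$ coordinate projections onto $\mathbb R^d$. This gives the claimed bound at all times divisible by $s$. Between two such times, a partial sum moves by at most $s$. ∎

## B Proof of Convergence of Balanced Model Shuffling

Fix a model and drop its index. Put $g_j^*=w_j\nabla f_j(v^*)$, so that $\sum_jg_j^*=0$. Let $H_r$ be the largest norm of a partial sum of these vectors along $\pi_r$, and define

$$a_r=\|v^r-v^*\|^2,\qquad b_r=\kappa\eta^2H_r^2.$$

The hypotheses of Theorem 2 imply

$$\eta\le\frac1{32\sqrt\kappa\,NL}.\tag{6}$$

### B.1 Technical Lemma

We use the reference sequence of Mishchenko, Khaled and Richtárik [3].

**Lemma 4 (One epoch).** *There is $q\in[0,\exp(-\eta\mu N)]$ such that $a_{r+1}\le qa_r+(1-q)b_r$. Moreover, every local iterate of epoch $r$ is within $\rho_r=2\sqrt{\max\{a_r,b_r\}}$ of $v^*$.*

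*Proof.* Put $\gamma=\eta/K$, and start a reference point at $u=v^*$. Whenever the model takes a step on $\phi=w_jf_j$, set $u^+=u-\gamma\nabla\phi(v^*)$. Then $\|u-v^*\|\le\eta H_r$ throughout the epoch, and $u=v^*$ at its end.

Let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. We have the identity

$$\langle\nabla\phi(v)-\nabla\phi(v^*),v-u\rangle=D_\phi(u,v)+D_\phi(v,v^*)-D_\phi(u,v^*).$$

Convexity and smoothness give $\|\nabla\phi(v)-\nabla\phi(v^*)\|^2\le2w_jL\,D_\phi(v,v^*)$. Since $w_j\le N$, (6) gives $\gamma w_jL\le1$. Expanding the square therefore yields

$$\begin{aligned}\|v^+-u^+\|^2&\le\|v-u\|^2-2\gamma D_\phi(u,v)+2\gamma D_\phi(u,v^*)\\&\le(1-\gamma w_j\mu)\|v-u\|^2+\gamma w_j\mu\,b_r.\end{aligned}$$

Iterating proves the first claim with $q=\prod_j(1-\gamma w_j\mu)^K$. It also shows that $\|v-u\|^2\le\max\{a_r,b_r\}$ at every step. The second claim follows because $\eta H_r\le\sqrt{b_r}$. ∎

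### B.2 Proof of Theorem 2

We first show that

$$H_{r+1}\le h\beta G+4NL\rho_r.\tag{7}$$

Every order has $H_{r+1}\le NG$, so we may assume $h\beta\le N$. By Lemma 4, $\|\hat g_j-g_j^*\|\le w_jL\rho_r$. The mean $\bar g$ of the $\hat g_j$ therefore has norm at most $L\rho_r$. Since $\beta\ge1$, we get $\|\hat g_j-\bar g\|\le\beta G+2\beta L\rho_r$.

By the choice of $\pi_{r+1}$, the partial sums of $\hat g_j-\bar g$ have norm at most $h\beta(G+2L\rho_r)$. They differ from the partial sums of $g_j^*$ by at most $2NL\rho_r$. This proves (7).

Put $b_*=\kappa\eta^2h^2\beta^2G^2$ and $m_r=\max\{a_r,2b_r\}$. By (6) and (7),

$$b_{r+1}\le2b_*+128\kappa\eta^2N^2L^2m_r\le2b_*+\frac{m_r}8.$$

Hence $2b_{r+1}\le\max\{8b_*,m_r/2\}$. Lemma 4 also gives $a_{r+1}\le\frac{1+q}2m_r$. Since $\eta\mu N\le1$, we have $\frac12\le\frac{1+q}2\le\exp(-\eta\mu N/4)$. Therefore

$$m_{r+1}\le\max\{\exp(-\eta\mu N/4)\,m_r,\ 8b_*\}.$$

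With our choice of $\eta$, this gives $a_R\le\max\{m_0/(NR)^2,\,8b_*\}$.

Finally, $H_0\le NG$ and (6) imply $m_0\le\max\{D^2,G^2/L^2\}$. Since $G^2/(LNR)^2\le8b_*$, we conclude that $a_R\le D^2/(NR)^2+8b_*$, which is the stated bound. ∎

## C Proof of the Lower Bound

We first construct weights that every schedule in $\mathcal F$ balances poorly on average. We then construct losses that turn this imbalance into an error that cannot cancel across epochs.

### C.1 Technical Lemma

We use three more known facts.

- **(F4)** Let $U$ be a $d'\times N$ matrix of independent uniform entries $\pm1/\sqrt{d'}$, and let $k\le c_0d'/\log N$, where $c_0\le1$ is an absolute constant. With probability at least $1-2\exp(-cd')$, every $k$-sparse vector $a$ satisfies $\frac12\|a\|\le\|Ua\|\le\frac32\|a\|$ [24].
- **(F5)** A convex $\lambda$-Lipschitz function of independent variables in $[\frac12,\frac32]$ deviates from its mean by at least $x$ with probability at most $2\exp(-cx^2/\lambda^2)$ [25].
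- **(F6)** For independent uniform signs, $\mathbb E\|\sum_j\varepsilon_ju_j\|\ge(\frac12\sum_j\|u_j\|^2)^{1/2}$ [26].

**Lemma 5 (Hard weights).** *In the setting of Theorem 3, there are vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ of norm at most $2$ and weights $w_{ij}\in[\frac12,\frac32]$ such that*

$$\sum_jw_{ij}=N,\qquad\sum_jw_{ij}u_j=0\qquad\text{for all }i,\tag{8}$$

*and such that the following holds. For each integer $2\le n\le N$, there is an integer $m$ with $c\Gamma Nn\le m\le n/2$ for which the partial sums of $z_{ij}=w_{ij}u_j$ along every $\pi\in\mathcal F$ satisfy*

$$Y:=\sum_{i=1}^N\ \sum_{t=N-n}^{N-m-1}\|S_i(t+m)-S_i(t)\|\ge\frac{Nn\sqrt m}{64}.\tag{9}$$

*Proof.* **The vectors.** Let $k=\max\{1,\lfloor c_0(d-1)/\log N\rfloor\}$. Draw a matrix as in (F4) with $d'=d-1$, and call its columns $u_j^0$. The inequalities in (F4) hold surely if $k=1$. If $k\ge2$, then $d'\ge2\log N$, so for large $N$ they hold with probability at least $1/2$.

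The mean column $\bar u$ has $\mathbb E\|\bar u\|^2=1/N$. By Markov's inequality, we may therefore also assume $\|\bar u\|\le2/\sqrt N$. Set $u_j=u_j^0-\bar u$, so that $\sum_ju_j=0$. For large $N$ we have $2\sqrt{k/N}\le1/4$, and hence

$$\tfrac14\|a\|\le\Big\|\sum_ja_ju_j\Big\|\le2\|a\|\qquad\text{for all $k$-sparse }a.\tag{10}$$

Splitting the support into $\ell$ parts gives the upper bound $2\sqrt\ell\,\|a\|$ for $k\ell$-sparse $a$.

**The weights.** Let $w_{ij}=1+\frac12(\zeta_{ij}-\zeta'_{ij})$, where all $\zeta_{ij}$ and $\zeta'_{ij}$ are independent and uniform in $\{0,1\}$. Condition (8) holds for row $i$ whenever

$$\sum_j\zeta_{ij}(u_j^0,1)=\sum_j\zeta'_{ij}(u_j^0,1).$$

The two sides are independent and identically distributed, and they take at most $(N+1)^d$ values. By Cauchy–Schwarz, they agree with probability at least $(N+1)^{-d}$. Thus (8) holds for all rows with probability at least $(N+1)^{-Nd}$. We will show that (9) fails with a smaller probability.

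**The lag.** Put $B'=\log|\mathcal F|+4Nd\log N$. For a small absolute constant $c_1$, let

$$\ell=\max\{1,\lfloor c_1Nn/B'\rfloor\},\qquad m=\min\{k\ell,\lfloor n/2\rfloor\}.$$

We have $k\ge c(1+d/\log N)$ and $\ell\ge cNn/\min\{B',N^2\}$, so $k\ell\ge c\Gamma Nn$. Also $\Gamma N\le2$, so $\lfloor n/2\rfloor\ge\Gamma Nn/6$. Hence $m$ lies in the required range.

The sum $Y$ has between $Nn/2$ and $Nn$ terms. Each has the form $\|\sum_{j\in J}w_{ij}u_j\|$ with $|J|=m$. If $\ell=1$, then $m\le k$, and (10) makes each term at least $\sqrt m/8$. In this case (9) holds surely.

**Concentration.** Suppose that $\ell\ge2$, and fix $\pi$. Each $w_{ij}-1$ is distributed as one quarter of a sum of two independent uniform signs. Adding a fixed vector to a symmetric random vector cannot decrease its expected norm. By (F6) and $\|u_j\|\ge1/4$, each term of $Y$ thus has mean at least $\sqrt m/16$. It follows that $\mathbb EY\ge Nn\sqrt m/32$.

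The function $w\mapsto Y$ is convex. Each term is $2\sqrt\ell$-Lipschitz in the weights it contains, and each weight occurs in at most $m$ terms. By Cauchy–Schwarz, $Y$ is $2\sqrt{\ell Nnm}$-Lipschitz.

If $c_1$ is small enough, (F5) now shows that (9) fails with probability at most $2\exp(-c_1Nn/\ell)\le2\exp(-B')$. A union bound over $n$ and $\pi$ gives a total failure probability of at most

$$2N\cdot N^{-4Nd}<(N+1)^{-Nd}.$$

Some choice of weights therefore satisfies both (8) and (9). ∎

### C.2 Proof of Theorem 3

By rescaling the losses and the variable, we may take $\mu=1$ and $G=2$. Then $\eta\le1/4$.

**The losses.** Write $v=(x,p)\in\mathbb R^{d-1}\times\mathbb R$, and let $\mathcal K=\{(x,p):\|x\|\le p\}$. With the vectors and weights of Lemma 5, define

$$f_j(v)=\psi(v)+\langle u_j,x\rangle,\qquad\psi(v)=\tfrac12\|v\|^2+\tfrac12\operatorname{dist}(v,\mathcal K)^2.$$

This is a conic version of the piecewise quadratics used in [4, 6]. Since $\mathcal K$ is closed and convex, each $f_j$ is $1$-strongly convex and $2$-smooth. By (8), every $v_i^*$ equals $0$, and $\|\nabla f_j(0)\|\le2$. Start every model at $(0,1)$.

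On the half-space $p\ge0$, we have $\frac12\operatorname{dist}(v,\mathcal K)^2=\frac14(\|x\|-p)_+^2$. There,

$$\partial_p\psi\le\tfrac32p-\tfrac12\|x\|,\qquad\|\nabla_x\psi\|\le\tfrac32\|x\|.$$

A step with a weight in $[\frac12,\frac32]$ consequently gives

$$p^+\ge\Big(1-\frac{9\eta}4\Big)p+\frac\eta4\|x\|\ge\exp(-4\eta)\,p+\frac\eta4\|x\|.\tag{11}$$

In particular, $p$ stays nonnegative.

Let $\bar p$ be the average of the final values of $p$ over the $N$ models. By Jensen's inequality, it suffices to prove $\bar p\ge c\sqrt\Gamma/R$.

**Small steps.** If $\eta\le1/(NR)$, then (11) gives $\bar p\ge\exp(-4)$. This suffices because $\Gamma\le1$.

**Larger steps.** Suppose that $\eta>1/(NR)$. Put $n=\min\{N,\lfloor1/\eta\rfloor\}$, and take $m$ from Lemma 5. Then

$$\eta m\le\tfrac12,\qquad\eta n\ge\frac1{2R}.$$

Consider any epoch, and let $x_{i,t}$ be the $x$-component of model $i$ after $t$ of its rounds. Summing $m$ consecutive updates gives

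$$\eta\|S_i(t+m)-S_i(t)\|\le\|x_{i,t}\|+\|x_{i,t+m}\|+\frac{9\eta}4\sum_{t'=t}^{t+m-1}\|x_{i,t'}\|.$$

Sum this over the pairs $(i,t)$ in (9). Since $2+\frac94\eta m\le4$, every epoch satisfies

$$\frac1N\sum_{i=1}^N\sum_{t=N-n}^{N-1}\|x_{i,t}\|\ge\frac{\eta n\sqrt m}{256}.\tag{12}$$

Apply (12) to the last $J=\lceil1/(\eta N)\rceil\le R$ epochs. The iterates involved lie within $(J-1)N+n\le2/\eta$ steps of the end. When (11) is unrolled, each of them is therefore discounted by a factor of at least $\exp(-8)$. Also $Jn\ge1/(2\eta)$, whether $n=N$ or $n=\lfloor1/\eta\rfloor$. Hence

$$\bar p\ge\exp(-8)\cdot\frac\eta4\cdot J\cdot\frac{\eta n\sqrt m}{256}\ge c\,\eta\sqrt m.$$

Finally, $m\ge c\Gamma Nn\ge c\Gamma n^2$, so $\bar p\ge c\,\eta n\sqrt\Gamma\ge c\sqrt\Gamma/R$. ∎
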